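\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\fra}{{\mathfrak A}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eins}{{\mathbf 1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\CID}{C_{\mathrm{ID}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Noisy Quantum Correlation as a Resource for Identification over Arbitrarily Varying Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the identification capacity of an arbitrary finite-dimensional bipartite state $\omega$ that is used together with negligible communication. This answers a question of Winter. The capacity is a single-letter quantity, read off from an algebra of observables common to both parties, and it vanishes for every state of full rank. The converse is strong and allows two-way quantum communication.\\
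We then turn to finite arbitrarily varying quantum channels assisted by one copy of $\omega$ per $r$ channel uses. Their identification capacity is at most $C_E+I(A;B)/r$, where $C_E$ is the max-min channel mutual information, and equality holds under two explicit entropic conditions. These conditions are met by every state, for all large $r$, if some input attaining $C_E$ has positive worst-case coherent information. In this regime each copy is worth exactly its quantum mutual information, and no common randomness is needed.\\
The same formula is obtained for arbitrarily varying classical-quantum channels of positive random code capacity and large $r$, provided that $\omega$ has negative conditional entropy or is a correlated classical-quantum state. The capacity at intermediate communication rates is left open.
\end{abstract}

\section{Introduction and Historical Remarks}
A finite arbitrarily varying quantum channel (AVQC) is a finite set $\fri=\{\cn_s\}_{s\in\bS}$ of quantum channels. A jammer who knows the code selects one of them for each channel use \cite{abbn}. Common randomness helps against such a jammer. Boche and N\"otzel \cite{bn}, extending work of Ahlswede and Cai \cite{ahlswede-cai}, compared it with the much weaker resource of a correlated source, and their findings point in two directions. On the one hand, a generic source yields no common randomness by local processing. On the other hand, one sample per $r$ channel uses of any correlated source is as good as common randomness for the transmission of messages and of entanglement, however large $r$ is.

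For transmission, then, all correlated sources have the same value. In the introduction of \cite{bn} it is asked how other tasks benefit from correlation, and identification is among those named. Here the receiver only wants to decide whether one particular message was sent. The number of messages grows doubly exponentially \cite{ad1}, and each shared random bit adds one bit to the capacity \cite{ad2,ahlswede-csiszar}. Identification therefore measures \emph{how much} a source is worth. We study this question for an arbitrary bipartite quantum state $\omega_{AB}$, which includes the classical sources of \cite{bn}.

The question goes back to Winter \cite{winter}. He showed that a maximally entangled pair of qubits is worth two bits, and he treated states which consist of perfect shared randomness together with pure entanglement. For a general state he asked two things: what is its identification capacity with negligible communication, and what is it with communication at a given rate? We answer the first question completely. We answer the second above an explicit rate, for every state if the communication is quantum and for large classes of states if it is classical.

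Our results are the following.

\medskip
First, with negligible communication the capacity of $\omega$ equals a number $K(\omega)$ that is computed from a single copy (Theorem \ref{thm:negligible}). For a classical source it is the common information of G\'acs and K\"orner \cite{gacs-koerner}, and for the states treated in \cite{winter} it is the value found there. For every state of full rank it is zero, however entangled the state may be. This is the counterpart for identification of the impossibility results in \cite{witsenhausen} and \cite[Theorem 1]{bn}.

The proof uses the spectrum of a maximal correlation operator, as in \cite{witsenhausen,beigi}, although with a different inner product from that of \cite{beigi}. Truncation to terms of low degree is a familiar tool for noisy shared resources, see for example \cite{qin-yao}. We carry it out relative to the algebra of common observables, which gives the exact exponent.

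\medskip
Second, we prove the upper bound $C_E(\fri)+I(A;B)/r$ for every finite AVQC and every source, in the form of a strong converse (Theorem \ref{thm:converse}). For a memoryless channel without a source this is a recent theorem of Singh \cite{singh}, whose reduction to the channel max-information we follow.

\medskip
Third, we show that this bound is attained under two entropic conditions (Theorem \ref{thm:direct}). In particular, with more than $\frac12I(A;E)$ noiseless qubits per copy, where $E$ purifies $\omega$, every state adds exactly its quantum mutual information to the capacity. This is in general more than one gets by first converting the source with the standard protocols into entanglement or common randomness (Remark \ref{rem:distill}).

For memoryless channels without a source, Hayden and Winter \cite{hayden-winter} discovered that positive coherent information makes the channel mutual information achievable for identification. Our codes build on their insight and on the random states of \cite{winter}. Two things are added. The random states are steered by the sender through her half of the source, and one test per message works against all choices of the jammer at once.

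\medskip
Fourth, we treat arbitrarily varying classical-quantum channels, whose unassisted identification capacity was found in \cite{bdw}. Here the main theorem of \cite{bn} is used to remove the jammer (Theorem \ref{thm:cq}).

\medskip
Sections \ref{sec:notation} and \ref{sec:definitions} contain the notation and the definitions, and Section \ref{sec:results} states the results. The four theorems are proved in Sections \ref{sec:negligible} to \ref{sec:cq}, one in each.

\section{Notation}\label{sec:notation}
Hilbert spaces are complex and finite dimensional, and $\B(\hr)$ denotes the operators on $\hr$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert-Schmidt and trace norm. The logarithm $\log$ has base two, $H$ and $S$ are the Shannon and von Neumann entropy, and $h$ is the binary entropy. We set $[n]=\{1,\ldots,n\}$. For maps, $\Phi\leq\Phi'$ means that $\Phi'-\Phi$ is completely positive.

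The source is a state $\omega$ on $A\otimes B$, where $A$ belongs to the sender and $B$ to the receiver. By restricting to supports we assume that $\omega_A$ and $\omega_B$ are invertible. The quantities $S(A)$, $S(A|B)=S(AB)-S(B)$ and $I(A;B)=S(A)-S(A|B)$ refer to $\omega$. If $E$ purifies $\omega$, then
\[
I(A;E)=S(A)+S(A|B).
\]
Fix a purification $\phi$ of $\omega_A$ on $A\otimes A'$ with $\dim A'=\dim A$. Every operator $\Omega\geq0$ on $A^{\otimes n}\otimes B^{\otimes n}$ can be written as
\begin{equation}\label{eq:choi}
\Omega=(\id\otimes\mathcal S_\Omega)(\phi^{\otimes n})
\end{equation}
with a unique completely positive map $\mathcal S_\Omega$. This correspondence is linear and preserves order. If $\tr_{B^{\otimes n}}\Omega\leq\omega_A^{\otimes n}$, then $\mathcal S_\Omega$ does not increase the trace. We write $\mathcal S=\mathcal S_\omega$, which is a channel from $A'$ to $B$.

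Let $\fri=\{\cn_s\}_{s\in\bS}$ be a finite set of channels from $\hr$ to $\kr$. We put $\cn_{s^l}=\cn_{s_1}\otimes\cdots\otimes\cn_{s_l}$, and $\cn_q=\sum_sq(s)\cn_s$ for a probability distribution $q$ on $\bS$. For a state $\rho$ with purification $\psi$ let
\[
I_c(\rho,\cn)=S(\cn(\rho))-S((\cn\otimes\id)(\psi)),\qquad I_c(\rho,\fri)=\min_qI_c(\rho,\cn_q).
\]
The mutual information $S(\rho)+I_c(\rho,\cn)$ is concave in $\rho$ and convex in $\cn$. By the minimax theorem,
\begin{equation}\label{eq:CE}
C_E(\fri):=\max_\rho\big[S(\rho)+I_c(\rho,\fri)\big]=\min_q\max_\rho\big[S(\rho)+I_c(\rho,\cn_q)\big].
\end{equation}
A state attaining the first maximum is called an \emph{optimal input}.

An arbitrarily varying classical-quantum channel (AVcqC) $\mathbb W=\{W_s\}_{s\in\bS}$ with finite input alphabet is regarded as the AVQC with $\cn_s(X)=\sum_z\langle z|X|z\rangle W_s(z)$. Its random code capacity for messages is $\overline C(\mathbb W)=\max_p\min_q\chi(p,W_q)$, where $\chi$ is the Holevo information \cite{ahlswede-blinovsky}.

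\section{Definitions}\label{sec:Definitions}\label{sec:definitions}
Apart from the copies of $\omega$, the parties share neither randomness nor entanglement. The jammer has no access to the source. Suprema of empty sets of rates are zero.

\begin{definition}
Let $r>0$ and $n=\lfloor l/r\rfloor$. An $(l,M,\lambda_1,\lambda_2)$-code for $(\fri,r,\omega)$ consists of channels $\cP_m$ from $A^{\otimes n}$ to $\hr^{\otimes l}$ and operators $0\leq D_m\leq\eins$ on $\kr^{\otimes l}\otimes B^{\otimes n}$, for $m\in[M]$. The states $\sigma_{m,s^l}=((\cn_{s^l}\circ\cP_m)\otimes\id)(\omega^{\otimes n})$ must satisfy
\[
\tr(D_m\sigma_{m,s^l})\geq1-\lambda_1,\qquad\tr(D_{m'}\sigma_{m,s^l})\leq\lambda_2
\]
for all $m$, all $m'\neq m$ and all $s^l\in\bS^l$.

The identification capacity $\CID(\fri,r,\omega)$ is the supremum of all $R>0$ such that, for every $\lambda>0$ and all large $l$, there is an $(l,M,\lambda,\lambda)$-code with $\log\log M\geq lR$.
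\end{definition}

\begin{definition}
In an $(n,t,M,\lambda_1,\lambda_2)$-protocol the parties share $\omega^{\otimes n}$, the sender is given $m\in[M]$ and the receiver $m'\in[M]$. They apply local operations and exchange a total of $t$ noiseless qubits, in both directions and according to a fixed schedule. Then the receiver accepts or rejects. He must accept with probability at least $1-\lambda_1$ if $m=m'$, and at most $\lambda_2$ otherwise.

The capacity with negligible communication, $C_0(\omega)$, is the supremum of all $R>0$ for which there are $(n,t_n,M_n,\lambda_n,\lambda_n)$-protocols with $t_n/n\to0$, $\lambda_n\to0$ and $\liminf_n\frac1n\log\log M_n\geq R$.
\end{definition}

We now construct the quantity that appears in the first theorem. Equip $\B(A)$ with the inner product
\[
\langle X,X'\rangle=\tr\big(X^*\omega_A^{1/2}X'\omega_A^{1/2}\big),
\]
and $\B(B)$ with the analogous one. The associated norm $|\cdot|$ satisfies $|X|\leq\|X\|$. Define
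\[
T(X)=\omega_B^{-1/2}\,\tr_A[\omega(X\otimes\eins)]\,\omega_B^{-1/2},
\]
and define $T^\dagger$ by exchanging the roles of $A$ and $B$. Then
\begin{equation}\label{eq:T}
\tr[\omega(X^*\otimes Y)]=\langle T(X),Y\rangle=\langle X,T^\dagger(Y)\rangle,
\end{equation}
and the same holds for tensor powers.

Both $T$ and $T^\dagger$ are unital, and each is a transposition followed by a completely positive map. Hence $\Theta=T^\dagger T$ is unital and completely positive. It is also positive semidefinite with respect to $\langle\cdot,\cdot\rangle$, so its spectrum lies in $[0,1]$, and it leaves the state $\omega_A$ invariant.

Since $\omega_A$ is invertible, the structure theorem for fixed points \cite{lindblad}, \cite[Appendix]{hjpw} applies. The fixed points of $\Theta$ form a $*$-algebra $\fra$. The orthogonal projection $\mathcal E=\lim_j\Theta^j$ onto $\fra$ is a conditional expectation, so that $\mathcal E(XYZ)=X\mathcal E(Y)Z$ for $X,Z\in\fra$. Moreover there is a decomposition
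\begin{equation}\label{eq:blocks}
A=\bigoplus_xL_x\otimes L_x',\qquad\fra=\bigoplus_x\B(L_x)\otimes\eins,\qquad\omega_A=\bigoplus_xp(x)\,\alpha_x\otimes\alpha_x'
\end{equation}
with a probability distribution $p$ and states $\alpha_x,\alpha_x'$.

\begin{definition}
We call $\fra$ the common algebra of $\omega$ and set
\[
K(\omega)=H(p)+2\sum_xp(x)S(\alpha_x).
\]
We let $\gamma$ be the smallest number in $[\frac12,1)$ such that all eigenvalues of $\Theta$ other than $1$ are at most $\gamma^2$.
\end{definition}

\section{Main Results}\label{sec:results}
We begin with the case in which copies of the source are plentiful and communication is scarce.

\begin{theorem}\label{thm:negligible}
For every bipartite state $\omega$ we have $C_0(\omega)=K(\omega)$. More precisely:
\begin{enumerate}
\item For every $\lambda>0$ there is a number $t$ such that, for $0<R<K(\omega)$ and all large $n$, there is an $(n,t,M,0,\lambda)$-protocol with $\log\log M\geq nR$. It consists of a single classical message from the sender to the receiver.
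\item Let $\lambda_1+\lambda_2<1$ and $\eps>0$, and let $\theta>0$ be so small that $\delta:=2\theta/\log(1/\gamma)<\frac12$. For all large $n$, every $(n,t,M,\lambda_1,\lambda_2)$-protocol with $t\leq\theta n$ satisfies
\[
\tfrac1n\log\log M\leq K(\omega)+2\theta+h(\delta)+2\delta\log\dim A+\eps.
\]
\end{enumerate}
If $\omega$ has full rank, then $K(\omega)=0$.
\end{theorem}

\begin{remark}
A maximally entangled state of Schmidt rank $d$ has $K=2\log d$. Mixing it with any positive amount of white noise reduces $C_0$ to zero.
\end{remark}

The next two theorems concern channels that are used at a rate comparable to that of the source.

\begin{theorem}\label{thm:converse}
Let $\fri$ be a finite AVQC, $\omega$ a bipartite state, $r>0$ and $\lambda_1+\lambda_2<1$. Every sequence of $(l,M_l,\lambda_1,\lambda_2)$-codes for $(\fri,r,\omega)$ satisfies
\[
\limsup_{l\to\infty}\tfrac1l\log\log M_l\leq C_E(\fri)+\tfrac1rI(A;B).
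\]
\end{theorem}

\begin{theorem}\label{thm:direct}
Let $\fri$ be a finite AVQC, $\omega$ a bipartite state and $r>0$. Suppose that a state $\rho$ on $\hr$ satisfies
\begin{equation}\label{eq:conditions}
I_c(\rho,\fri)>\tfrac1rS(A|B)\qquad\text{and}\qquad S(\rho)+I_c(\rho,\fri)>\tfrac1rI(A;E).
\end{equation}
Then $\CID(\fri,r,\omega)\geq S(\rho)+I_c(\rho,\fri)+\frac1rI(A;B)$. If $\rho$ is an optimal input, then
\begin{equation}\label{eq:formula}
\CID(\fri,r,\omega)=C_E(\fri)+\tfrac1rI(A;B).
\end{equation}
\end{theorem}

The following cases are obtained by inserting into \eqref{eq:conditions}. In the third we use $2S(A|B)\leq I(A;E)$.

\begin{corollary}\label{cor}
Formula \eqref{eq:formula} holds in each of the following situations.
\begin{enumerate}
\item Some optimal input has $I_c(\rho,\fri)>0$, the state $\omega$ is arbitrary, and $r>\max\{S(A|B)/I_c(\rho,\fri),\ I(A;E)/C_E(\fri)\}$.
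\item The AVQC satisfies $C_E(\fri)>0$, the state $\omega$ is pure, and $S(A)/r>-I_c(\rho,\fri)$ for some optimal input.
\item The channel is a noiseless qubit, $\omega$ is arbitrary, and $r>\frac12I(A;E)$. The capacity per copy of $\omega$ is then $2r+I(A;B)$.
\item The channel is a noiseless bit, $S(A|B)<0$, and $r>I(A;E)$. The capacity per copy of $\omega$ is then $r+I(A;B)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:distill}
In case 4 one could distill entanglement by hashing \cite{dw-hashing}, keep the messages as common randomness, and then use the codes of \cite{winter}. This gives $r-2S(A|B)$ per copy, which is less than the capacity by $I(A;E)$.

In case 3, for a classical source $(X,Y)$, one could send $H(X|Y)$ bits in order to turn $X$ into common randomness. This gives $2r+I(X;Y)-H(X|Y)$, which for a weakly correlated source is worse than ignoring the source. The capacity is $2r+I(X;Y)$.
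\end{remark}

\begin{remark}
Let $\fri$ consist of qubit Pauli channels, and let $H_*$ be the largest entropy of an error distribution in their convex hull. The maximally mixed input is optimal. For a Bell diagonal state $\omega$ we obtain
\[
\CID(\fri,r,\omega)=2-H_*+\frac{2-S(\omega)}r
\]
whenever $r(1-H_*)>S(\omega)-1$ and $r(2-H_*)>S(\omega)$.
\end{remark}

For channels with classical input the coherent information is never positive. The following theorem covers them at both ends of the range of $r$.

\begin{theorem}\label{thm:cq}
Let $\mathbb W$ be a finite AVcqC with $\overline C=\overline C(\mathbb W)>0$, and let $I(A;B)>0$. Then
\[
\CID(\mathbb W,r,\omega)=\overline C+\tfrac1rI(A;B)
\]
in each of the following two cases:
\begin{enumerate}
\item $S(A|B)<0$ and $r\overline C>I(A;E)$;
\item $\omega=\sum_ap_A(a)|a\rangle\langle a|\otimes\omega_a$ is classical on $A$, and $r\overline C>S(A|B)$.
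\end{enumerate}
Moreover, for every $\omega$ with $I(A;B)>0$ we have $\lim_{r\to0}r\,\CID(\mathbb W,r,\omega)=K(\omega)$.
\end{theorem}

\section{The Value of a Source with Negligible Communication}\label{sec:negligible}
The direct part rests on the existence of many measurements that are pairwise almost independent. The commutative case of the following lemma is the colouring construction of \cite{ad2}.

\begin{lemma}\label{lem:measurements}
There is a constant $c>0$ with the following property. Let $\mathfrak Z=\bigoplus_b\B(\mathbb C^{d_b})$ be a finite direct sum, let $w$ be a probability distribution on its blocks, and let $\tau(X)=\sum_bw_b\tr(X_b)/d_b$. Let $k\geq2$ and $\Delta_0>0$, and suppose that the blocks with $w_b/d_b^2>1/\Delta_0$ have total weight at most $1/k$. Then $\mathfrak Z$ contains $M=\lfloor\exp(c\Delta_0/k^4)\rfloor$ projective measurements $(P_m^j)_{j\in\mathbb Z_k}$ with
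\[
\sum_j\tau(P_m^jP_{m'}^j)\leq3/k\qquad(m\neq m').
\]
\end{lemma}

\begin{proof}
In block $b$ let $Q_b^j$ project onto the basis vectors whose index is congruent to $j$ modulo $k$. Choose, independently for all $b$, a Haar distributed unitary $U_b$ and a uniform shift $u_b\in\mathbb Z_k$. Put $P^j=\bigoplus_bU_bQ_b^{j+u_b}U_b^*$.

Fix any other projective measurement $(\tilde P^j)$ in $\mathfrak Z$, and let
\[
f_b=d_b^{-1}\sum_j\tr(P_b^j\tilde P_b^j)\in[0,1].
\]
We have $\E f_b=1/k$ and $|\E(f_b|u_b)-1/k|\leq1/d_b$. As a function of $U_b$, the variable $f_b$ is $2k/\sqrt{d_b}$-Lipschitz for $\|\cdot\|_2$.

By the logarithmic Sobolev inequality on the unitary group \cite{meckes}, an $L$-Lipschitz function $f$ on $U(d)$ obeys $\E e^{y(f-\E f)}\leq e^{c_1y^2L^2/d}$ for real $y$, with a universal constant $c_1$. Together with Hoeffding's lemma for the shift this gives
\[
\E e^{y(f_b-1/k)}\leq\exp(c_2k^2y^2/d_b^2)
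\]
with a universal constant $c_2$.

Call $b$ good if $w_b/d_b^2\leq1/\Delta_0$. Then $\sum_{b\text{ good}}w_b^2/d_b^2\leq1/\Delta_0$, and therefore
\[
\mathbb P\Big(\sum_{b\text{ good}}w_b(f_b-1/k)>1/k\Big)\leq\exp\Big(-\frac{\Delta_0}{4c_2k^4}\Big).
\]
The remaining blocks contribute at most $1/k$ to $\sum_bw_bf_b=\sum_j\tau(P^j\tilde P^j)$. Now draw $M$ measurements independently. With $c=1/(8c_2)$, the union bound over all pairs proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negligible}]
Write $K=K(\omega)$. With the notation of \eqref{eq:blocks}, consider the observable
\[
G=\bigoplus_x\big(-\log p(x)\,\eins-2\log\alpha_x\big)\otimes\eins\ \in\fra.
\]
It is positive semidefinite, commutes with $\omega_A$, and satisfies $\tr(\omega_AG)=K$. Let $G_i$ denote its copy on the $i$-th factor of $A^{\otimes n}$. By the law of large numbers, $\frac1n\sum_iG_i$ concentrates at $K$ in the state $\omega_A^{\otimes n}$.

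\medskip\noindent\emph{Direct part.}
Let $\mathfrak Z$ be the algebra of those elements of $\fra^{\otimes n}$ that commute with $\omega_A^{\otimes n}$. Its blocks are labelled by pairs $b=(x^n,a)$, where $a$ is an eigenvalue of $\alpha_{x_1}\otimes\cdots\otimes\alpha_{x_n}$ and $d_b$ is its multiplicity. On $\mathfrak Z$ the state $\omega_A^{\otimes n}$ is the trace $\tau$ with weights $w_b=p^{\otimes n}(x^n)\,a\,d_b$.

Fix $\eta>0$. The blocks with $p^{\otimes n}(x^n)a^2>2^{-n(K-\eta)}$ have vanishing total weight, by the concentration just mentioned. For each $x^n$ there are at most $(n+1)^{\dim A}$ different values of $a$. Hence the blocks with $ad_b<2^{-n\eta}$ have vanishing total weight as well. All other blocks satisfy
\[
\frac{w_b}{d_b^2}=\frac{p^{\otimes n}(x^n)a^2}{ad_b}\leq2^{-n(K-2\eta)}.
\]
For large $n$ we can thus apply Lemma \ref{lem:measurements} with $\Delta_0=2^{n(K-2\eta)}$ and any fixed $k\geq\max\{2,3/\lambda\}$.

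The sender measures $(P_m^j)_j$ and transmits the outcome, which takes $t=\lceil\log k\rceil$ bits. The map $T^{\otimes n}$ is unital and positive, being a full transposition followed by a completely positive map. So $(T^{\otimes n}(P_{m'}^j))_j$ is a measurement on $B^{\otimes n}$. The receiver performs it and accepts if his outcome agrees with the one he was sent. By \eqref{eq:T} he accepts with probability
\[
\sum_j\langle P_m^j,\Theta^{\otimes n}(P_{m'}^j)\rangle=\sum_j\langle P_m^j,P_{m'}^j\rangle=\sum_j\tau(P_m^jP_{m'}^j).
\]
This is $1$ for $m=m'$ and at most $\lambda$ otherwise. Since $\eta$ was arbitrary, statement 1 follows.

\medskip\noindent\emph{Converse part.}
Let $\Delta=1-\lambda_1-\lambda_2$, and let $\pi(m,m')$ be the acceptance probability of a given protocol. We approximate the matrix $\pi$ by one of small rank.

We first use the decomposition of Yao and Kremer \cite{yao,kremer}. Replace all local operations by isometries, and expand each transmitted qubit in a basis. The isometry of the whole protocol becomes $\sum_{u\in\{0,1\}^t}V_u(m)\otimes W_u(m')$, with contractions $V_u(m)$ and $W_u(m')$. Hence $\pi(m,m')=\tr[\omega^{\otimes n}F(m,m')]$, where
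\[
0\leq F(m,m')=\sum_{j=1}^{4^t}X_j(m)^*\otimes Y_j(m')\leq\eins,\qquad\|X_j(m)\|,\|Y_j(m')\|\leq1.
\]

Fix $\eta>0$. For $Z\subset[n]$ let $\Pi_Z$ be the spectral projection of $\sum_{i\in Z}G_i$ for the interval $[0,n(K+\eta)]$, and put $\Pi=\Pi_{[n]}\in\fra^{\otimes n}$. Then $\tr(\omega_A^{\otimes n}\Pi)\to1$. By the gentle measurement lemma, replacing each $X_j(m)$ by $\Pi X_j(m)\Pi$ changes $\pi(m,m')$ by at most $\Delta/8$ when $n$ is large.

Next, let
\[
\mathcal E_Z=(\id-\mathcal E)^{\otimes Z}\otimes\mathcal E^{\otimes Z^c},\qquad\mathcal E_{\leq d}=\sum_{|Z|\leq d}\mathcal E_Z.
\]
The $\mathcal E_Z$ are mutually orthogonal projections which sum to the identity and commute with $\Theta^{\otimes n}$. On the range of $\mathcal E_Z$, the map $\Theta^{\otimes n}$ has norm at most $\gamma^{2|Z|}$. Therefore
\[
|T^{\otimes n}(X-\mathcal E_{\leq d}X)|\leq\gamma^d\|X\|.
\]
Choose $d=\lceil(2\theta n+\log(8/\Delta))/\log(1/\gamma)\rceil=\delta n+O(1)$, so that $4^t\gamma^d\leq\Delta/8$. By \eqref{eq:T}, the numbers
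\[
\hat\pi(m,m')=\mathrm{Re}\sum_{j=1}^{4^t}\big\langle T^{\otimes n}\mathcal E_{\leq d}(\Pi X_j(m)\Pi),\,Y_j(m')\big\rangle
\]
satisfy $|\hat\pi(m,m')-\pi(m,m')|\leq\Delta/4$ for all $m,m'$.

We now bound the dimension of the space $\mathcal V=\mathcal E_{\leq d}(\Pi\,\B(A^{\otimes n})\,\Pi)$. By the module property of $\mathcal E$ we have $\mathcal E_Z(\Pi X\Pi)=\Pi\mathcal E_Z(X)\Pi$. Since $G\geq0$, we also have $\Pi\leq\Pi_{Z^c}$. Thus $\mathcal E_Z(\Pi X\Pi)$ lies in the image of
\[
\B(A)^{\otimes Z}\otimes\Pi_{Z^c}\fra^{\otimes Z^c}\Pi_{Z^c}
\]
under $Y\mapsto\Pi Y\Pi$.

The second factor has dimension $\sum_{\mathbf x}\nu_{\mathbf x}^2$. Here $\mathbf x$ runs over the strings indexed by $Z^c$, and $\nu_{\mathbf x}$ counts, with multiplicity, the eigenvalues $a$ of $\bigotimes_{i\in Z^c}\alpha_{x_i}$ for which $p(\mathbf x)a^2\geq2^{-n(K+\eta)}$. The eigenvalues sum to one, so $\nu_{\mathbf x}^2\leq p(\mathbf x)2^{n(K+\eta)}$. Summing over $\mathbf x$ and $Z$ gives, for large $n$,
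\[
\dim\mathcal V\leq2^{n(K+\eta)}\,2^{nh(d/n)}\,(\dim A)^{2d}.
\]

The $M$ rows $\hat\pi(m,\cdot)$ lie in a real vector space of dimension at most $2\cdot4^t\dim\mathcal V$. In the maximum norm they have length at most $5/4$. Rows $m$ and $m'\neq m$ differ by at least $\Delta/2$ in column $m$. Comparing volumes, we get
\[
M\leq(1+5/\Delta)^{2\cdot4^t\dim\mathcal V}.
\]
Taking $\eta<\eps$ proves statement 2. Letting $\theta\to0$ in statement 2 and $\lambda\to0$ in statement 1 gives $C_0(\omega)=K$.

\medskip\noindent\emph{States of full rank.}
If $K>0$, then \eqref{eq:blocks} shows that $\fra$ contains a projection $P\neq0,\eins$ that commutes with $\omega_A$. The operator $T(\eins-P)$ is positive semidefinite. It is nonzero, because $\tr[\omega_BT(\eins-P)]=\tr[\omega_A(\eins-P)]>0$. However,
\[
\tr[\omega(P\otimes T(\eins-P))]=\langle P,\eins-P\rangle=0,
\]
so $\omega$ does not have full rank.
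\end{proof}

\section{The Strong Converse for an AVQC}\label{sec:converse}
The following lemma takes the place of the one-shot bound in \cite{singh}. We include a proof because we need it for maps that may decrease the trace.

\begin{lemma}\label{lem:packing}
There is a constant $c'$ with the following property. Let $\Phi$ be a completely positive map on $\B(\mathbb C^d)$ that does not increase the trace, and suppose that $\Phi\leq L\,\tr(\cdot)\,\sigma$ for a state $\sigma$. If $\xi_1,\ldots,\xi_M$ are states with $\|\Phi(\xi_m)-\Phi(\xi_{m'})\|_1\geq\Delta$ for all $m\neq m'$, then
\[
\log M\leq c'L\Delta^{-2}\log d.
\]
\end{lemma}

\begin{proof}
Restrict the output to the support of $\sigma$, and work in an eigenbasis of $\sigma$ with eigenvalues $\sigma_a$. For Hermitian $Z$ put
\[
\|Z\|_\sigma^2=\sum_{a,b}\frac{2|Z_{ab}|^2}{\sigma_a+\sigma_b}.
\]
With $U=\mathrm{sign}(Z)$, the Cauchy-Schwarz inequality gives
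\[
\|Z\|_1=\tr(UZ)\leq\|Z\|_\sigma\sqrt{\tr(\sigma U^2)}\leq\|Z\|_\sigma.
\]

Let $Y$ be a Hermitian random matrix whose entries on and above the diagonal are independent centred Gaussians, real on the diagonal and circular above it, with $\E|Y_{ab}|^2=2/(\sigma_a+\sigma_b)$. Then $\E(\tr YZ)^2=\|Z\|_\sigma^2$. Sudakov's minoration \cite{ledoux-talagrand} therefore yields, with a universal $c_3>0$,
\begin{equation}\label{eq:sudakov}
c_3\Delta\sqrt{\ln M}\leq\E\max_m\tr[Y\Phi(\xi_m)]\leq\E\lambda_{\max}(\Phi^*(Y)).
\end{equation}

Put $J_{ab}=\Phi^*(|a\rangle\langle b|)$ and $J=\sum_{a,b}|a\rangle\langle b|\otimes J_{ab}$. By assumption $0\leq J\leq L\,\sigma\otimes\eins$, and hence $J(\sigma^{-1}\otimes\eins)J\leq LJ$. Writing $\tr_1$ for the trace over the first factor, we obtain
\[
\E\,\Phi^*(Y)^2=\sum_{a,b}\frac{2J_{ab}J_{ab}^*}{\sigma_a+\sigma_b}\leq2\,\tr_1\big[J(\sigma^{-1}\otimes\eins)J\big]\leq2L\,\Phi^*(\eins)\leq2L\,\eins.
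\]
A centred Gaussian Hermitian $d\times d$ matrix $X$ satisfies $\E\lambda_{\max}(X)\leq\sqrt{2\|\E X^2\|\ln d}$, see \cite[Chapter 4]{tropp}. Inserting this into \eqref{eq:sudakov} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $\Delta=1-\lambda_1-\lambda_2$ and $0<\eps\leq\Delta/4$. Choose $q$ attaining the minimum over $q$ on the right of \eqref{eq:CE}. We average the conditions on the code over $s^l$ with respect to $q^{\otimes l}$. This shows that the states
\[
\sigma_m=((\cn_q^{\otimes l}\circ\cP_m)\otimes\id)(\omega^{\otimes n})
\]
satisfy $\|\sigma_m-\sigma_{m'}\|_1\geq2\Delta$ for $m\neq m'$.

We use the equipartition property of the channel max-information \cite{fwtb}. It provides, for all large $l$, a channel $\tilde\cn$ and a state $\sigma'$ such that
\[
\|\tilde\cn-\cn_q^{\otimes l}\|_\diamond\leq\eps,\qquad\tilde\cn\leq2^{l(C_E(\fri)+\eps)}\,\tr(\cdot)\,\sigma'.
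\]

The source is smoothed directly. Let $\Pi_A$ project onto the eigenvalues of $\omega_A^{\otimes n}$ that are at least $2^{-n(S(A)+\eps)}$, and define $\Pi_B$ in the same way. Let $\Pi_{AB}$ project onto the eigenvalues of $\omega^{\otimes n}$ that are at most $2^{-n(S(AB)-\eps)}$. Put
\[
\Omega=(\Pi_A\otimes\Pi_B)\,\Pi_{AB}\,\omega^{\otimes n}\,\Pi_{AB}\,(\Pi_A\otimes\Pi_B).
\]
For large $n$ we have $\|\Omega-\omega^{\otimes n}\|_1\leq\eps$. Moreover
\[
\tr_{B^{\otimes n}}\Omega\leq\omega_A^{\otimes n},\qquad\Omega\leq2^{n(I(A;B)+3\eps)}\,\omega_A^{\otimes n}\otimes\omega_B^{\otimes n}.
\]
So the map $\mathcal S_\Omega$ from \eqref{eq:choi} does not increase the trace, and $\mathcal S_\Omega\leq2^{n(I(A;B)+3\eps)}\,\tr(\cdot)\,\omega_B^{\otimes n}$.

Set $\Phi=\tilde\cn\otimes\mathcal S_\Omega$ and $\xi_m=(\cP_m\otimes\id)(\phi^{\otimes n})$. Then
\[
\Phi(\xi_m)=((\tilde\cn\circ\cP_m)\otimes\id)(\Omega)
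\]
is within $2\eps$ of $\sigma_m$ in trace norm. Lemma \ref{lem:packing} thus applies with the distance $\Delta$, with $\log d=O(l)$ and with
\[
\log L=l(C_E(\fri)+\eps)+n(I(A;B)+3\eps).
\]
Letting $l\to\infty$ and then $\eps\to0$ proves the theorem.
\end{proof}

\section{Impact of Correlation on Identification over an AVQC}\label{sec:direct}
By \eqref{eq:choi}, the receiver's half of the source may be viewed as the output of the channel $\mathcal S$. The sender can prepare any joint input to $\cn_{s^l}\otimes\mathcal S^{\otimes n}$, as long as its marginal on $A'^{\otimes n}$ is the prescribed one. We use random inputs of a suitable rank. The second condition in \eqref{eq:conditions} allows a rank large enough for the marginal to come out right. The first allows a rank small enough for the output to be recognized.

All concentration estimates come from one elementary bound.

\begin{lemma}\label{lem:gauss}
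Let $g_1,\ldots,g_k$ be independent centred circular Gaussian vectors with covariance $\Sigma$, and let $\xi=\frac1k\sum_j|g_j\rangle\langle g_j|$. Let $Y\geq0$, and let $\beta>0$ be an upper bound on $\tr(\Sigma Y)$ or on $\|\Sigma\|\|Y\|$. Then, for $u>0$,
\[
\mathbb P\big(\tr(\xi Y)\geq2\,\tr(\Sigma Y)+u\big)\leq e^{-ku/(2\beta)}.
\]
\end{lemma}

\begin{proof}
In both cases the eigenvalues $y_i$ of $\Sigma^{1/2}Y\Sigma^{1/2}$ lie in $[0,\beta]$. Since $(1-x)^{-1}\leq e^{2x}$ on $[0,\frac12]$,
\[
\E e^{\langle g_j|Y|g_j\rangle/(2\beta)}=\prod_i\big(1-y_i/(2\beta)\big)^{-1}\leq e^{\tr(\Sigma Y)/\beta}.
\]
Now use independence and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
By Theorem \ref{thm:converse} only the lower bound has to be shown. We may assume that $\rho$ is invertible, by restricting the input to its support. Put
\[
\kappa=I_c(\rho,\fri)-\tfrac1rS(A|B),\qquad R=\kappa+S(\rho)+\tfrac1rS(A).
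\]
Then $R$ is the rate claimed in the theorem. The conditions \eqref{eq:conditions} say that $\kappa>0$ and $\kappa+S(\rho)>S(A)/r$. Fix $\eps\in(0,\frac12)$, and fix $\delta>0$ so small that
\[
\kappa>7\delta,\qquad\kappa+S(\rho)-\tfrac1rS(A)>7\delta.
\]
Let $k=\lceil2^{l(\kappa-4\delta)}\rceil$. Throughout, $l$ is sufficiently large.

\medskip\noindent\emph{Step 1: Typical projections.}
Let $\mathcal F=\hr^{\otimes l}\otimes A'^{\otimes n}$ and $\mathcal G=\kr^{\otimes l}\otimes B^{\otimes n}$. For $s=s^l\in\bS^l$ and for a type $q$ of such sequences, define channels from $\mathcal F$ to $\mathcal G$ by
\[
\Phi_s=\cn_{s^l}\otimes\mathcal S^{\otimes n},\qquad\Phi_q=\cn_q^{\otimes l}\otimes\mathcal S^{\otimes n}.
\]
Let $\hat\rho=\rho^{\otimes l}\otimes\phi_{A'}^{\otimes n}$, and let $\psi\in\mathcal F\otimes\mathcal F'$ be a factorwise purification of $\hat\rho$, with $\dim\mathcal F'=\dim\mathcal F$. Let $J_s$ and $J_q$ be the images of $|\psi\rangle\langle\psi|$ under $\Phi_s\otimes\id$ and $\Phi_q\otimes\id$. Then
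\begin{equation}\label{eq:gap}
S(\Phi_q(\hat\rho))-S(J_q)=l\,I_c(\rho,\cn_q)-n\,S(A|B)\geq l\kappa-O(1).
\end{equation}

Let $\Lambda_q$ project onto the eigenvalues of $J_q$ that are at least $2^{-S(J_q)-l\delta}$. Let $\Pi_q$ project onto the eigenvalues of $\Phi_q(\hat\rho)$ that are at most $2^{-S(\Phi_q(\hat\rho))+l\delta}$.

Suppose that $s$ has type $q$. In the product state $J_s$, the observable $-\log J_q$ is a sum of $l+n$ independent variables. The sums of their first and of their second moments are the same as in the state $J_q$. So its mean is $S(J_q)$, and its variance is $O(l)$ uniformly in $s$. The same reasoning applies to $-\log\Phi_q(\hat\rho)$ in the state $\Phi_s(\hat\rho)$. By Chebyshev's inequality there is a positive sequence $\eta_l\to0$, independent of $s$, with
\begin{equation}\label{eq:typical}
\tr(J_s\Lambda_q)\geq1-\eta_l,\qquad\tr(\Phi_s(\hat\rho)\Pi_q)\geq1-\eta_l.
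\end{equation}

Every vector $v\in\mathcal G\otimes\mathcal F'$ equals $(F_v\otimes\eins)\psi$ for a unique operator $F_v:\mathcal F\to\mathcal G$, which depends linearly on $v$. Let $(e)$ be an orthonormal basis of the range of $\Lambda_q$, and put $\Psi_q(X)=\sum_eF_eXF_e^*$. From $\Lambda_q\leq2^{S(J_q)+l\delta}J_q$ we get
\begin{equation}\label{eq:domination}
\Psi_q\leq2^{S(J_q)+l\delta}\,\Phi_q.
\end{equation}

For $s$ of type $q$ write $J_s=\sum_i|v_i\rangle\langle v_i|$. Then the operators $F_i:=F_{v_i}$ are Kraus operators of $\Phi_s$. Define
\[
\tilde F_i=\Pi_qF_{\Lambda_qv_i},\qquad Y_s=\sum_i(F_i-\tilde F_i)^*(F_i-\tilde F_i).
\]
We have $v_i-\Pi_q\Lambda_qv_i=(\eins-\Pi_q)v_i+\Pi_q(\eins-\Lambda_q)v_i$, and the two terms are orthogonal. Hence \eqref{eq:typical} gives
\begin{equation}\label{eq:Ys}
\tr(\hat\rho Y_s)=\sum_i\|v_i-\Pi_q\Lambda_qv_i\|^2\leq2\eta_l.
\end{equation}

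\medskip\noindent\emph{Step 2: A random input and its test.}
Obtain $\rho'$ from $\rho^{\otimes l}$ by deleting the eigenvalues above $2^{-l(S(\rho)-\delta)}$. Obtain $\phi'$ from $\phi_{A'}^{\otimes n}$ by deleting the eigenvalues outside $[2^{-l(S(A)/r+\delta)},2^{-l(S(A)/r-\delta)}]$. Then $\Sigma=\rho'\otimes\phi'$ satisfies
\begin{equation}\label{eq:Sigma}
\Sigma\leq\hat\rho,\qquad\tr\,\Sigma\to1,\qquad k/\|\Sigma\|\geq2^{l(R-6\delta)}.
\end{equation}
Let $\xi=\frac1k\sum_j|g_j\rangle\langle g_j|$ be as in Lemma \ref{lem:gauss}. Summing over all types, define the completely positive map
\[
\Gamma(X)=k\sum_q\Pi_q\Psi_q(X)\Pi_q.
\]
The test $D(\xi)$ is the spectral projection of $\Gamma(\xi)$ for the interval $[\eps,\infty)$. By \eqref{eq:gap}, \eqref{eq:domination} and the definition of $\Pi_q$,
\begin{equation}\label{eq:Gamma}
\Gamma(\Sigma)\leq k\,(l+1)^{|\bS|}\,2^{-l\kappa+2l\delta+O(1)}\,\eins\leq2^{-l\delta}\,\eins.
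\end{equation}

Call $\xi$ \emph{good} if the following three statements hold:
\begin{enumerate}
\item[(a)] $\|\tr_{\hr^{\otimes l}}\xi-\phi_{A'}^{\otimes n}\|_1\leq\eps^2$;
\item[(b)] $\tr(\xi Y_s)\leq\eps$ for all $s$;
\item[(c)] $\tr[\Gamma(\xi)\Phi_s(\Sigma)]\leq\eps^2$ for all $s$.
\end{enumerate}
We claim that $\xi$ is good with probability tending to one.

For (a), the marginal $\xi_{A'}=\tr_{\hr^{\otimes l}}\xi$ has mean $(\tr\rho')\phi'$, whose trace distance from $\phi_{A'}^{\otimes n}$ tends to zero. In an eigenbasis of $\phi'$, the entry $(x,y)$ of $\xi_{A'}$ has variance $\tr(\rho'^2)\phi'_x\phi'_y/k$. Therefore
\[
\E\|\xi_{A'}-\E\xi_{A'}\|_1^2\leq\frac{\mathrm{rank}(\phi')\,\|\rho'\|}k\leq2^{-l(\kappa+S(\rho)-S(A)/r-6\delta)}\longrightarrow0.
\]

The quantities in (b) and (c) both have the form $\tr(\xi Y)$ with a fixed $Y\geq0$. By \eqref{eq:Ys} and \eqref{eq:Gamma}, their means are at most $2\eta_l$ and $2^{-l\delta}$. Lemma \ref{lem:gauss} shows that each of these inequalities fails with probability at most $e^{-k}$. There are $2|\bS|^l$ of them, and $k$ grows exponentially in $l$. This proves the claim.

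\medskip\noindent\emph{Step 3: A good input passes its own test.}
Let $\xi$ be good, $D=D(\xi)$, and let $s$ have type $q$. Let $\Xi$ be the matrix whose columns are the vectors $\Pi_qF_eg_j$, indexed by the pairs $(e,j)$. Then $\Xi\Xi^*=k\Pi_q\Psi_q(\xi)\Pi_q\leq\Gamma(\xi)$, and so
\[
\|(\eins-D)\Xi\|^2\leq\eps.
\]
The vector $\tilde F_ig_j=\sum_e\langle e|v_i\rangle\Pi_qF_eg_j$ is the image under $\Xi$ of a vector of length $\|\Lambda_qv_i\|$. As $\sum_i\|v_i\|^2=1$, it follows that
\[
\frac1k\sum_{i,j}\|(\eins-D)\tilde F_ig_j\|^2\leq\eps.
\]
Together with (b) we obtain
\begin{equation}\label{eq:first}
\tr[(\eins-D)\Phi_s(\xi)]=\frac1k\sum_{i,j}\|(\eins-D)F_ig_j\|^2\leq2\eps+2\,\tr(\xi Y_s)\leq4\eps.
\end{equation}

\medskip\noindent\emph{Step 4: Other inputs fail this test.}
Fix a good $\xi'$ and a sequence $s$, and put $Y=\Phi_s^*(D(\xi'))$. Then $0\leq Y\leq\eins$. Since $D(\xi')\leq\Gamma(\xi')/\eps$, statement (c) gives $\tr(\Sigma Y)\leq\eps$. For an independent input $\xi$, Lemma \ref{lem:gauss} with $\beta=\|\Sigma\|$ and \eqref{eq:Sigma} yield
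\begin{equation}\label{eq:second}
\mathbb P\big(\tr[D(\xi')\Phi_s(\xi)]\geq3\eps\big)\leq\exp\big(-\tfrac\eps2\,2^{l(R-6\delta)}\big).
\end{equation}

Let $M=\lceil2^{2^{l(R-7\delta)}}\rceil$, and draw $2M$ inputs independently. By Markov's inequality, at least $M$ of them are good with probability tending to one. By the union bound over all pairs and all $s$, again with probability tending to one, the event in \eqref{eq:second} occurs for no pair of different inputs whose member $\xi'$ is good. So there are good $\xi_1,\ldots,\xi_M$ such that, with $D_m=D(\xi_m)$,
\begin{equation}\label{eq:third}
\tr[D_{m'}\Phi_s(\xi_m)]\leq3\eps\qquad(m\neq m',\ s\in\bS^l).
\end{equation}

\medskip\noindent\emph{Step 5: The encoders.}
By (a) we have $|\tr\,\xi_m-1|\leq\eps^2$. The marginal of $\xi_m/\tr\,\xi_m$ on $A'^{\otimes n}$ is thus within $2\eps^2$ of $\phi_{A'}^{\otimes n}$ in trace norm. By Uhlmann's theorem, some isometry acting on $A^{\otimes n}$ maps $\phi^{\otimes n}$ to a vector whose overlap with a purification of $\xi_m/\tr\,\xi_m$ is at least $1-\eps^2$. Discarding the purifying system gives a channel $\cP_m$ from $A^{\otimes n}$ to $\hr^{\otimes l}$ with
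\[
\|(\cP_m\otimes\id)(\phi^{\otimes n})-\xi_m\|_1\leq2\sqrt2\,\eps+\eps^2\leq4\eps.
\]
By \eqref{eq:choi} we have $\sigma_{m,s}=\Phi_s((\cP_m\otimes\id)(\phi^{\otimes n}))$. Now \eqref{eq:first} and \eqref{eq:third} show that $(\cP_m,D_m)_{m\in[M]}$ is an $(l,M,8\eps,7\eps)$-code. Since $\eps$ and $\delta$ can be taken arbitrarily small, the theorem is proved.
\end{proof}

\section{Impact of Correlation on Identification over an AVcqC}\label{sec:cq}
We first record a consequence of \cite{bn}.

\begin{lemma}\label{lem:bits}
Let $\mathbb W$ be a finite AVcqC, $0<R<\overline C(\mathbb W)$, $I(A;B)>0$ and $\eps>0$. For all large $l$, one can transmit $\lfloor lR\rfloor$ bits by means of $l$ channel uses and $\lceil\sqrt l\rceil$ copies of $\omega$, with error probability at most $\eps$ for every message and every $s^l$.
\end{lemma}

\begin{proof}
Informationally complete measurements on $A$ and $B$ turn $\omega$ into a classical source with positive mutual information. By \cite[Corollary 1]{bn}, codes assisted by one sample of such a source per channel use achieve $\overline C(\mathbb W)$ under the average error criterion.

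Put $l'=l-\lceil\sqrt l\rceil$. Permuting the messages of a random code and applying Ahlswede's random code reduction, as in \cite[Section 8]{bn}, gives $l'^2$ deterministic codes of length $l'$ for $\lfloor lR\rfloor$ bits. Their error probability, averaged over the codes, is at most $\eps/2$ for each message and each state sequence.

The sender picks one of these codes uniformly at random and transmits its index in the first $\lceil\sqrt l\rceil$ channel uses, with the help of the source. For large $l$ this fails with probability at most $\eps/2$. She then uses the chosen code.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cq}]
By data processing, $S(\rho)+I_c(\rho,\cn_q)\leq\chi(p,W_q)$, where $p$ is the diagonal of $\rho$. Hence $C_E(\mathbb W)\leq\overline C$, and Theorem \ref{thm:converse} gives the upper bound in both cases.

For the lower bounds fix a small $\eta>0$. By Lemma \ref{lem:bits}, the sender can transmit $l_1=\lfloor(1-\eta)l\overline C\rfloor$ bits with arbitrarily small error. For large $l$, at least $n_1=\lfloor l_1/(r\overline C)\rfloor$ copies of $\omega$ remain unused.

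In case 1 apply Corollary \ref{cor}, case 4, to the noiseless bit, with block length $l_1$ and with $r\overline C$ in place of $r$. This yields the rate $(1-\eta)(\overline C+I(A;B)/r)$.

In case 2 we use data compression with quantum side information \cite{dw-sw}. A message of $n_1(S(A|B)+\eta)$ bits allows the receiver to recover the sender's string $a^{n_1}$ with vanishing error probability. For small $\eta$ this is fewer than $l_1$ bits, by a margin linear in $l$. The sender fills all but $\lceil\log k\rceil$ of the remaining bits with fresh uniform randomness, where $k$ is a large constant.

Let $b$ consist of $a^{n_1}$ and these fresh bits. Outside a set of vanishing probability, each value of $b$ has probability at most $1/\Delta_0$, where
\[
\log\Delta_0=n_1(S(A)-\eta)+l_1-n_1(S(A|B)+\eta)-O(1).
\]
Lemma \ref{lem:measurements}, with all $d_b=1$, provides for each message $m$ a function $j_m(b)\in\mathbb Z_k$. Two different functions agree with probability at most $3/k$. The sender appends $j_m(b)$, and the receiver compares it with $j_{m'}(b)$. The resulting rate is $\lim_l\frac1l\log\Delta_0$, which tends to $\overline C+I(A;B)/r$ as $\eta\to0$.

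It remains to consider the limit $r\to0$. The protocol in statement 1 of Theorem \ref{thm:negligible} needs a constant number of classical bits, which Lemma \ref{lem:bits} supplies at the cost of $o(l)$ copies. Hence $r\,\CID(\mathbb W,r,\omega)\geq K(\omega)$ for every $r$.

Conversely, fix any $s^l$. The sender could apply $\cn_{s^l}$ herself and send the output. A code therefore gives a protocol with $t=l\lceil\log\dim\kr\rceil$ qubits. For small $r$, statement 2 of Theorem \ref{thm:negligible} applies with $\theta=2r\lceil\log\dim\kr\rceil$. It gives $\limsup_{r\to0}r\,\CID(\mathbb W,r,\omega)\leq K(\omega)$.
\end{proof}

\bigskip\noindent\emph{Final Remarks.}
Winter's second question is answered here only in part. For a noiseless qubit channel, the capacity per copy of $\omega$ is known in the limit $r\to0$, where it is $K(\omega)$, and for $r>\frac12I(A;E)$, where it is $2r+I(A;B)$. We do not determine it in between, and we do not claim that the thresholds in \eqref{eq:conditions} are the best possible.

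Some condition is needed, however. For a correlated state of full rank, Theorem \ref{thm:negligible} shows that \eqref{eq:formula} fails for small $r$. Such a state is worth nothing on its own, and yet it is worth its whole mutual information next to a sufficiently good quantum channel.

\end{document}
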